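\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\llf}{\ell^{\mathrm{LLF}}}
\newcommand{\Pon}{P_s^{\mathrm{on}}}

\title{Least Laxity First and an Asymptotic Loss Formula for a\\ Layered Queueing Model in Electric Vehicle Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A charging station for electric vehicles (EVs) has a limited number of parking spaces and a limited power supply. We ask how much of the demand it can serve if the power is scheduled as well as possible. EVs arrive according to a Poisson process and announce a charging requirement $B$ and a parking time $D\ge B$. Their joint law is arbitrary, except that all moments are finite and $L=\E[B(D-B)]>0$. Let $n$ be the rate of admitted EVs. For any number of spaces and any power limit, we show that the energy lost by least laxity first, and by the best schedule that knows the future, lies between the losses of two ideal batteries with capacities $(L\pm\eps)n$, up to errors that decay faster than any power of $n$. Suppose further that the parking lot is underloaded, or overloaded, or critically loaded with exponential parking times. Then both losses per unit of time equal $\beta/(e^{2L\beta/\sigma^2}-1)+o(1)$ as $n\to\infty$, uniformly in the spare power $\beta$, with an explicit constant $\sigma^2$. Thus, without any spare power, the fraction of energy lost is $O(1/n)$, whereas equal sharing loses at least order $1/\sqrt n$ in the Markovian model. In the same regimes and for bounded $\beta$, we determine the largest achievable fraction of fully charged EVs up to $o(1/n)$.
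\end{abstract}

\section{Introduction}

Two resources limit a charging station for electric vehicles (EVs): its parking spaces and its connection to the grid. The connection is costly to enlarge. On the other hand, most cars are parked for longer than they need to charge, so the operator has some freedom in deciding when to charge them. This raises two questions. How should the power be divided, and how much power is then needed for the cars to leave fully charged?

We study these questions in the layered queueing model of Aveklouris, Vlasiou and Zwart \cite{AVZ}. A station has $K$ spaces, each with a charger of unit maximal rate, and can draw a total power of at most $M$. An EV that finds a free space keeps it until its parking time expires, whether or not it has been charged. The spaces form the first layer, which is an Erlang loss system. In the second layer, the chargers of the uncharged EVs compete for power.

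In \cite{AVZ}, the power is shared equally and all distributions are exponential. The authors derive bounds, a fluid limit and diffusion limits in order to approximate the fraction of fully charged EVs. When both resources are dimensioned by the square-root rule of Halfin and Whitt \cite{HW}, their limit is a two-dimensional reflected diffusion, whose stationary law they leave open. We do not compute that law. We determine instead the best performance that any division of the power can achieve. It turns out to be explicit, and better by an order of magnitude.

Each EV announces a charging requirement $B$ and a parking time $D\ge B$. These may be dependent and generally distributed, with finite moments of all orders and $L:=\E[B(D-B)]>0$. Let $n$ be the rate of admitted EVs, and let $\beta=M-n\E[B]$ be the spare power. The \emph{least laxity first} (LLF) rule gives power to the EVs that can least afford to wait. It uses no knowledge of the arrival rate or of the distributions.

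We first show, for all $K$ and $M$, that a large station under LLF performs like an unscheduled station with an ideal battery of capacity about $nL$, and that no schedule does better, even if it knows the future (Theorem~\ref{th:battery}). We then let the parking lot be underloaded, or overloaded, or critically loaded with exponential parking times. In these regimes, the energy lost per unit of time, both by LLF and by the best clairvoyant schedule, is
\begin{equation}\label{eq:intro}
\frac{\beta}{e^{2L\beta/\sigma^2}-1}+o(1)\qquad\text{as } n\to\infty,
\end{equation}
uniformly in $M$ (Theorem~\ref{th:formula}). The first layer enters only through $n$ and the explicit constant $\sigma^2$. In particular, square-root safety capacity is unnecessary. With $\beta=0$ the loss rate stays bounded while the demand grows like $n$, and it vanishes if $\beta\to\infty$, however slowly. In the same regimes and for bounded $\beta$, we also find the optimal fraction of fully charged EVs up to $o(1/n)$ (Theorem~\ref{th:success}).

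The main obstacle is the limit on individual rates, because of which power may go unused while much work is waiting. We show that LLF preserves two order relations between EVs. They imply that, when supply and mean demand are close and the parked population is typical, LLF wastes power only if almost no work has been postponed, and loses energy only if almost all work has been postponed as far as possible. This argument uses the first layer at a single instant, where its law is known for every $K$ and every parking time distribution.

The closest earlier result is due to Kruk, Lehoczky, Ramanan and Shreve \cite{KLRS}. For a single server in heavy traffic, they show that the workload under earliest deadline first converges to a doubly reflected Brownian motion, and they obtain a formula of the shape \eqref{eq:intro}. There, one job can use the whole capacity, and the rule is optimal on every sample path. With several servers, no online rule is optimal on every sample path \cite{DM}. Moreover, our parking times are only of the order of the charging times. The scaling in which the spare capacity of a many-server system stays bounded is known from the nondegenerate slowdown regime \cite{Atar}.

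The idea that deferrable loads act as a battery comes from the power systems literature. Madjidian, Roozbehani and Dahleh \cite{MRD} consider a deterministic flow of identical loads. They identify the maximal storage capacity, which is $nL$ in that case, and study how it trades off against the rates of charge and discharge. They name random and heterogeneous loads as a direction for future work. Laxity-based rules for EVs are studied through dynamic programming in \cite{XPT} and through worst-case analysis in \cite{Chen}. Fluid models with general distributions appear in \cite{AVZnet,AVZfluid,GPF,ZFP}. Liu, Zhang and Zhang \cite{LZZ} design a rule whose logarithmic welfare per EV is within $O(n^{-1/2})$ of the optimum when power is overloaded and spaces are unlimited. The quantities that we compute are of relative size $1/n$, and are not visible on the fluid or the square-root scale.

Section~\ref{sec:model} describes the model. Section~\ref{sec:bounds} gives the bounds in terms of a battery, and Section~\ref{sec:asym} gives the limit formulas. These are evaluated for the model of \cite{AVZ} in Section~\ref{sec:markov}. The proofs are collected in Section~\ref{sec:proofs}.

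\section{Model}\label{sec:model}

\subsection{Preliminaries}
We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum, $x^+=x\vee0$ and $x^-=(-x)^+$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, weak convergence is denoted by $\Rightarrow$, and a dot denotes a right derivative in time. The standard normal density and distribution function are $\phi$ and $\Phi$. Erlang's blocking probability is
\[
\mathcal B(a,q)=\frac{a^q/q!}{\sum_{i=0}^q a^i/i!},\qquad \mathcal B(a,\infty)=0.
\]
The letter $C$ denotes a constant that does not depend on the size of the station and may change from line to line.

\subsection{Model description}
The station has $K\in\mathbb N\cup\{\infty\}$ spaces and a power limit $M\in(0,\infty)$. EVs arrive according to a Poisson process with rate $\lambda$ and carry independent copies of a pair $(B,D)$. An EV that finds all spaces occupied is turned away. Otherwise it stays for exactly $D$ time units and asks for $B$ units of energy. We call $S=D-B$ its \emph{slack}. Throughout the paper, the law of $(B,D)$ is fixed and satisfies
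\begin{equation}\label{eq:assume}
0\le B\le D,\qquad D>0,\qquad \E[D^p]<\infty\ \text{ for all }p\ge1,\qquad L:=\E[BS]>0.
\end{equation}
The condition $B\le D$ removes demand that no power supply could meet. Section~\ref{sec:markov} shows how to treat requirements that may exceed $D$.

The offered load of the parking lot and the rate of admitted EVs are
\[
a=\lambda\E[D],\qquad n=\lambda(1-\mathcal B(a,K)).
\]
The parking lot is not affected by the charging decisions, and we take it to be stationary. An admitted EV $j$ has arrival time $t_j$ and age $\alpha_j(t)=t-t_j$. It is \emph{parked} while $0\le\alpha_j(t)<D_j$, and $Q(t)$ is the number of parked EVs.

A \emph{schedule} gives measurable rates $r_j(t)\in[0,1]$ to the parked EVs at times $t\ge0$, with $\sum_jr_j(t)\le M$. The energy $e_j(t)$ received by EV $j$ may not exceed $B_j$, and the EV is \emph{uncharged} while $e_j(t)<B_j$. The EVs parked at time $0$ start from $e_j(0)=\alpha_j(0)\wedge B_j$. A general schedule may depend on all future arrivals. An \emph{online} schedule uses only the data $(t_j,B_j,D_j)$ of the EVs admitted so far, and possibly independent randomization.

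The \emph{laxity} of an uncharged EV is its remaining parking time minus its remaining requirement, truncated at zero:
\[
y_j(t)=\bigl(S_j-\alpha_j(t)+e_j(t)\bigr)^+.
\]
LLF serves the uncharged EVs at rate one in increasing order of laxity until the power is exhausted. EVs with equal laxity receive equal rates, so they stay tied while they are parked and uncharged. The rates therefore change only when an EV arrives, completes, leaves or reaches zero laxity, or when two tied groups merge. A bounded interval contains finitely many such events. Hence LLF is well defined and has piecewise linear paths.

\subsection{System dynamics}
Fix any schedule. The \emph{progress} of EV $j$ during its stay is $u_j=e_j\vee(\alpha_j-S_j)$. It satisfies
\begin{equation}\label{eq:envelope}
(\alpha_j-S_j)^+\le u_j\le \alpha_j\wedge B_j,\qquad y_j=S_j-\alpha_j+u_j.
\end{equation}
A parked EV is uncharged exactly when $u_j<B_j$. The difference $u_j-e_j$ is the part of the requirement that can no longer be delivered in time. It starts at zero, is nondecreasing, and equals the unmet requirement at departure. Let $\Lambda(t)$ be the total energy lost in this way during $[0,t]$, and let $I(t)=\int_0^t(M-\sum_jr_j(s))\,ds$ be the unused supply.

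Let $N(t)$ be the number of parked EVs with $\alpha_j(t)<B_j$. This is the power that the station would draw if every EV were charged at full rate on arrival. Its mean is $n\E[B]$. With sums over the parked EVs, define
\[
\psi(t)=\int_0^t(N(s)-M)\,ds,\qquad X=\sum_j(\alpha_j\wedge B_j-u_j),\qquad H=\sum_j\bigl(\alpha_j\wedge B_j-(\alpha_j-S_j)^+\bigr).
\]
Here $X$ is the amount of postponed work, and $H$ is the amount that would be postponed if every EV were charged as late as possible. Neither $\psi$ nor $H$ depends on the schedule. Each term of $X$ vanishes at time $0$, at arrival and at departure, so
\begin{equation}\label{eq:balance}
X(t)=\psi(t)+I(t)-\Lambda(t),\qquad 0\le X(t)\le H(t).
\end{equation}
The two loss rates of interest are
\[
\ell^*=\inf_{\text{all schedules}}\ \liminf_{t\to\infty}\frac{\E[\Lambda(t)]}{t},\qquad
\llf=\limsup_{t\to\infty}\frac{\E[\Lambda(t)]}{t}\ \text{ under LLF}.
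\]

\section{Bounds in terms of a battery}\label{sec:bounds}

We compare the station with one that does no scheduling, but owns an ideal battery of capacity $c>0$. Its demand is $N(t)$ and its supply is $M$. The battery starts full, absorbs any surplus unless it is full, and covers any deficit unless it is empty. Thus its depth of discharge is the two-sided reflection of $\psi$ in $[0,c]$. Let $v(c)$ be the long-run expected rate at which demand is left uncovered.

\begin{theorem}\label{th:battery}
Assume \eqref{eq:assume}. For every $\eps\in(0,L)$ and $p\ge1$ there is a constant $C$, depending only on $\eps$, $p$ and the law of $(B,D)$, such that for all $\lambda$, $K$ and $M$ with $n\ge1$,
\[
v\bigl((L+\eps)n\bigr)-Cn^{-p}\ \le\ \ell^*\ \le\ \llf\ \le\ v\bigl((L-\eps)n\bigr)+Cn^{-p}.
\]
\end{theorem}

The theorem replaces the second layer, whose state lists every EV, by a single storage level. It already implies that LLF is optimal on the square-root scale, with no condition on the load of the parking lot.

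\begin{corollary}\label{cor:sqrt}
Under \eqref{eq:assume}, $\llf-\ell^*=o(\sqrt n)$ as $n\to\infty$, uniformly in $\lambda$, $K$ and $M$.
\end{corollary}

To go further, we need the fluctuations of the admitted demand over periods of length $n$.

\section{Asymptotic approximations}\label{sec:asym}

Consider a sequence of stations with $\lambda\to\infty$ in one of the following regimes. With each regime we associate a random variable $U\in[0,1]$, independent of $(B,D)$.
\begin{itemize}
\item[(U)] \emph{Underloaded lot:} $\limsup a/K<1$, where $K=\infty$ is allowed. Put $U=0$.
\item[(O)] \emph{Overloaded lot:} $a/K\to\rho\in(1,\infty)$. Put $U=1$.
\item[(C)] \emph{Critically loaded lot:} $(K-a)/\sqrt a\to\kappa\in\mathbb R$, and $D$ is exponential with rate $\nu$. Put
\[
U=\frac{\phi(\kappa)\,\Phi(\zeta)}{\Phi(\kappa)\,\phi(\zeta)},
\]
where $\zeta$ is a standard normal variable conditioned on $\zeta\le\kappa$.
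\end{itemize}
In all three regimes, $B$ may depend on $D$, and $\lambda=O(n)$. Define
\begin{equation}\label{eq:sigma}
\gamma=\frac{\E[B]}{\E[D]},\qquad \sigma^2=\E\bigl[(B-\gamma UD)^2\bigr],\qquad
\Psi_c(\beta)=\frac{\beta}{e^{2c\beta/\sigma^2}-1}.
\end{equation}
By continuity, $\Psi_c(0)=\sigma^2/(2c)$. If $\sigma=0$, we set $\Psi_c(\beta)=\beta^-$.

\subsection{The lost energy}

\begin{theorem}\label{th:formula}
Assume \eqref{eq:assume} and one of (U), (O) and (C). Then
\[
\sup_{M>0}\Bigl(\bigl|\llf-\Psi_L(M-n\E[B])\bigr|+\bigl|\ell^*-\Psi_L(M-n\E[B])\bigr|\Bigr)\longrightarrow0.
\]
\end{theorem}

The quantities in this theorem are not scaled. Although the demand grows like $n$, the power that could be gained by knowing the future is a vanishing fraction of the power of a single charger. The constant $\sigma^2$ comes from the following limit theorem for the first layer.

\begin{proposition}\label{pr:fclt}
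Let $\xi(t)=\int_0^t(N(s)-n\E[B])\,ds$. Under the assumptions of Theorem~\ref{th:formula}, we have $\|\xi(t)\|_4\le C\sqrt{nt}$ for $0\le t\le n$. Moreover, $\xi(n\,\cdot)/n\Rightarrow\sigma W$ in the topology of uniform convergence on bounded intervals, where $W$ is a standard Brownian motion.
\end{proposition}

Under equal sharing, each of the $Z$ uncharged EVs receives rate $1\wedge(M/Z)$. This loses energy at a higher order as soon as some EVs have no slack, as is the case in the model of \cite{AVZ}.

\begin{proposition}\label{pr:equal}
Assume \eqref{eq:assume} and $\Prob(S=0)>0$. If $n\to\infty$ and $M=n\E[B]+O(\sqrt n)$, then there is $c>0$ such that, under equal sharing, $\E[\Lambda(t)]\ge c\sqrt n\,t$ for all $t\ge0$ and all large $n$.
\end{proposition}

\subsection{The fraction of fully charged EVs}
Let $F(t)$ be the number of EVs that leave during $(0,t]$ with less than their requirement. The optimal fractions of fully charged EVs among those admitted are
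\[
P_s^*=1-\inf_{\text{all schedules}}\ \liminf_{t\to\infty}\frac{\E[F(t)]}{nt},\qquad
\Pon=1-\inf_{\text{online schedules}}\ \limsup_{t\to\infty}\frac{\E[F(t)]}{nt}.
\]
Clearly $\Pon\le P_s^*$. LLF spreads a shortage over many EVs, whereas for this criterion it should fall on a few EVs with large requirements. Let $b_{\max}\in(0,\infty]$ be the essential supremum of $B$.

\begin{theorem}\label{th:success}
Assume \eqref{eq:assume} and one of (U), (O) and (C). If $\beta=M-n\E[B]$ stays bounded, then both $P_s^*$ and $\Pon$ are equal to
\[
1-\frac{\Psi_L(\beta)}{n\,b_{\max}}+o\Bigl(\frac1n\Bigr),
\]
where $1/\infty=0$.
\end{theorem}

The online schedules in the proof refuse power to a few large requests when the postponed work is close to $nL$, and apply LLF to all other EVs. The theorem also gives information when there is a shortage of power.

\begin{corollary}\label{cor:shortage}
Assume \eqref{eq:assume} and one of (U), (O) and (C). Let $M=n\E[B\ind{B\le b}]$ for a fixed $b$ with $\E[BS\ind{B\le b}]>0$. Then
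\[
\Prob(B\le b)-O(1/n)\le \Pon\le P_s^*\le\Prob(B\le b).
\]
\end{corollary}

\section{Evaluation for the Markovian model}\label{sec:markov}

In \cite{AVZ}, the requirement $B'$ and the parking time $D$ are independent and exponential, with rates $\mu$ and $\nu$. At most $B=B'\wedge D$ units can be delivered to an EV, and replacing $B'$ by $B$ does not change the dynamics under equal sharing. By memorylessness, $B$ and $S$ are independent, and
\[
\E[B]=\frac1{\mu+\nu},\qquad L=\frac{\mu}{\nu(\mu+\nu)^2},\qquad
\Psi_L(0)=\frac\nu\mu\Bigl(1-\frac{2\nu+\mu}{\nu+\mu}\,\E[U]+\E[U^2]\Bigr).
\]
Take $M=n/(\mu+\nu)$, so that there is no spare power. The loss rate of LLF then tends to $\nu/\mu$ in an underloaded lot and to $\nu/(\mu+\nu)$ in an overloaded lot. For $\mu=\nu$, this is the power of one charger and of half a charger, respectively. By Proposition~\ref{pr:equal}, the loss rate of equal sharing is at least of order $\sqrt n$, and it remains so if safety capacity of order $\sqrt n$ is added.

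To count full batteries, we take $B=B'\ind{B'\le D}$ and record the EVs with $B'>D$ as failures. Now $\E[B]=\mu/(\mu+\nu)^2$ and $b_{\max}=\infty$. With $M=n\mu/(\mu+\nu)^2$, Theorem~\ref{th:success} shows that the optimal fraction of EVs leaving with a full battery is $\mu/(\mu+\nu)-o(1/n)$. Even unlimited power would only give $\mu/(\mu+\nu)$. Under equal sharing, batteries are filled at rate at most $\mu M$, so the same station achieves at most $(\mu/(\mu+\nu))^2$.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:bounds}}

\subsubsection{The parking lot at a fixed time}
A \emph{test function} is a measurable function $f(\alpha,B,S)$ with $|f|\le C(1+D)^2$ for $0\le\alpha<D$. We put
\[
\br f_t=\sum_{j\text{ parked at }t}f(\alpha_j(t),B_j,S_j),\qquad \bar f=\E\int_0^Df(\alpha,B,S)\,d\alpha.
\]
For example, the processes $Q=\br 1$, $N=\br{\ind{\alpha<B}}$, $N':=\br{\ind{\alpha\ge S}}$ and $H$ correspond to test functions with $\bar f$ equal to $\E[D]$, $\E[B]$, $\E[B]$ and $L$, respectively.

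We use the insensitivity of the Erlang loss system \cite{Sev,Tak}. In stationarity, $Q(t)$ is Poisson with mean $a$, conditioned on being at most $K$. Given $Q(t)$, the ages of the parked EVs, taken in random order, are independent with density $\Prob(D>\alpha)/\E[D]$. Given the ages, the pairs $(B_j,D_j)$ are independent and distributed as $(B,D)$ conditioned on $D>\alpha_j$. This description and the next lemma remain valid if each EV carries a further mark.

\begin{lemma}\label{lem:snapshot}
Let $f$ be a test function and $p\ge1$.
\begin{itemize}
\item[(a)] For all $\lambda$ and $K$ with $n\ge1$, we have $\E\br f_t=n\bar f$ and $\|\br f_t-n\bar f\|_p\le C\sqrt n$.
\item[(b)] Suppose that $\lambda=O(n)$ and that $\alpha\mapsto f\,\ind{0\le\alpha<D}$ has total variation at most $C(1+D)^2$. Then $\Prob(\sup_{0\le t\le1}|\br f_t-n\bar f|>\delta n)=O(n^{-p})$ for every $\delta>0$.
\end{itemize}
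\end{lemma}

\begin{proof}
(a) The formula for the mean follows from $\E[Q]=n\E[D]$. If $a\le K$, the conditioning event has probability at least $1/2$, so $\|Q-a\|_p\le C(1+\sqrt a)$. The variable $Q$ increases stochastically with $a$. Hence, for $a>K$, comparison with $a=K$ gives $\|K-Q\|_p\le C(1+\sqrt K)$. Taking $p=1$ shows that $a\wedge K\le Cn$, and therefore $\|Q-\E[Q]\|_p\le C\sqrt n$. Given $Q$, the variable $\br f_t$ is a sum of $Q$ i.i.d.\ terms with mean $\bar f/\E[D]$ and finite moments. The Marcinkiewicz--Zygmund inequality completes the proof.

(b) The oscillation of $\br f$ on an interval of length $1/\lambda$ is at most the sum of the variations of the individual terms on that interval. Extend this sum to all arriving EVs, admitted or not. The result is a compound Poisson variable whose $k$th cumulant is at most $\E[(C(1+D)^2)^k]$, so its moments are bounded. Now apply (a), Markov's inequality and a union bound over a grid of mesh $1/\lambda$.
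\end{proof}

\subsubsection{When LLF wastes power or loses energy}
Let $Z$ be the number of uncharged EVs, and $Z_0$ the number of those with zero laxity. For an uncharged EV, $\dot u_j=r_j$ if $y_j>0$, and $\dot u_j=1$ if $y_j=0$. Hence, under LLF,
\begin{gather}
y_k\le y_j\ \Longrightarrow\ \dot u_k\ge\dot u_j\quad\text{for uncharged $j$ and $k$},\label{eq:priority}\\
\dot I=(M-Z)^+,\qquad \dot\Lambda=(Z_0-M)^+,\qquad Z\ge N,\qquad Z_0\le N'.\label{eq:rates}
\end{gather}
The last two inequalities follow from \eqref{eq:envelope}. Define the \emph{delay} of EV $j$ by $w_j=\alpha_j-u_j$. Then $0\le w_j\le S_j$ and $y_j=S_j-w_j$.

\begin{lemma}\label{lem:order}
Under LLF, let $j$ and $k$ be parked at time $t\ge0$, with $\alpha_k\ge\alpha_j$.
\begin{itemize}
\item[(a)] If $S_k\ge S_j$ and $j$ is uncharged at time $t$, then $w_k(t)\ge w_j(t)$.
\item[(b)] If $S_k-\alpha_k\le S_j-\alpha_j$, then $u_k(t)\ge u_j(t)\wedge B_k$.
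\end{itemize}
\end{lemma}

\begin{proof}
Both EVs are parked, and the hypotheses hold, throughout $[t_j\vee0,t]$. Both conclusions hold at the start of this interval, either because $j$ has just arrived or by the choice of the initial state. It therefore suffices to show that a violation cannot grow.

(a) Suppose that $w_k<w_j$. If $k$ is charged, then $\dot w_k=1\ge\dot w_j$. Otherwise $y_k=S_k-w_k>y_j$, and \eqref{eq:priority} gives $\dot w_k\ge\dot w_j$.

(b) Suppose that $u_k<u_j\wedge B_k$. Then $k$ is uncharged. If $j$ is charged, then $\dot u_j=0\le\dot u_k$. Otherwise $y_k<y_j$ by \eqref{eq:envelope}, and \eqref{eq:priority} gives $\dot u_k\ge\dot u_j$.
\end{proof}

The next proposition is the key step. It is deterministic, and applies to LLF run on any locally finite collection of EVs.

\begin{proposition}\label{pr:collapse}
For every $\eps>0$ there exist $\delta>0$ and a finite set $\mathcal F$ of nonnegative test functions, depending only on $\eps$ and the law of $(B,D)$, with the following property. Call $t$ \emph{typical} if $|\br f_t-n\bar f|\le\delta n$ for all $f\in\mathcal F$. If $|M-n\E[B]|\le\delta n$, then at every typical time $H(t)\le(L+\eps)n$ and, under LLF,
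\[
\dot I(t)>0\ \Longrightarrow\ X(t)\le\eps n,\qquad\qquad \dot\Lambda(t)>0\ \Longrightarrow\ X(t)\ge(L-\eps)n.
\]
The set $\mathcal F$ contains $\ind{\alpha<B}$, and its members satisfy the variation bound in Lemma~\ref{lem:snapshot}(b).
\end{proposition}

\begin{proof}
Fix $\eta\in(0,L)$, to be chosen at the end. The set $\mathcal F$ consists of $B^2$, the functions defining $Q$, $N$, $N'$ and $H$, and the functions constructed in Step 1.

\emph{Step 1: test functions.} For rational $x>0$, let $J_x=\{z\ge\eta:\Prob(B>x,S\ge z)>0\}$. Almost surely on $\{B>x,S\ge\eta\}$, we have $S\in J_x$. In each nonempty $J_x$, choose a countable subset such that every point of $J_x$ is at most some chosen point $z$. This gives countably many rectangles $[0,x]\times[0,z]$. Almost surely on $\{S\ge\eta\}$, they cover $(\alpha,S)$ for every $\alpha\in[0,B)$. By dominated convergence, we can keep finitely many of them, say $R_i=[0,x_i]\times[0,z_i]$ for $1\le i\le m$, such that
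\[
f_0=B\,\ind{\alpha<B,\ S\ge\eta,\ (\alpha,S)\notin R_1\cup\dots\cup R_m}\quad\text{satisfies}\quad \bar f_0\le\eta.
\]
For $1\le i\le m$, let $f_i=\ind{B>x_i,\ S\ge z_i,\ B\le\alpha<B+\eta}$. Since $z_i\ge\eta$, we have $\bar f_i=\eta\,\Prob(B>x_i,S\ge z_i)>0$.

Next, choose $z>0$ with $\E[B(S-z)^+]=\eta$, and put
\[
g_0=B\,\ind{z<\alpha<S},\qquad g_1=\ind{S>z,\ S\le\alpha<S+\eta}.
\]
Then $\bar g_0=\eta$ and $\bar g_1=\E[(B\wedge\eta)\ind{S>z}]>0$. We require $3\delta<\min\{\bar f_1,\dots,\bar f_m,\bar g_1\}$. At a typical time, each of $f_1,\dots,f_m,g_1$ then counts more than $2\delta n$ EVs.

\emph{Step 2: wasted power.} Let $t$ be typical and $\dot I(t)>0$. Let $\mathcal O$ be the set of uncharged EVs with $\alpha_j\ge B_j$. By \eqref{eq:rates},
\[
|\mathcal O|=Z-N<M-N\le2\delta n.
\]
Suppose that some uncharged $j$ has $(\alpha_j,S_j)\in R_i$ and $w_j\ge\eta$. Every $k$ counted by $f_i$ has $\alpha_k\ge\alpha_j$ and $S_k\ge S_j$. Lemma~\ref{lem:order}(a) gives $u_k\le\alpha_k-\eta<B_k$, so $k\in\mathcal O$. This contradicts the bound on $|\mathcal O|$, so there is no such $j$.

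Charged EVs contribute nothing to $X$. An EV with $\alpha_j<B_j$ is uncharged and contributes $w_j\le S_j\wedge B_j$. This is less than $\eta$ unless the EV is counted by $f_0$. The remaining EVs belong to $\mathcal O$ and contribute at most $B_j$ each. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:low}
X\le\eta Q+\br{f_0}+\sqrt{2\delta n\br{B^2}}.
\end{equation}

\emph{Step 3: lost energy.} Let $t$ be typical and $\dot\Lambda(t)>0$. Let $\mathcal O'$ be the set of parked EVs with $u_j>\alpha_j-S_j\ge0$. By \eqref{eq:rates},
\[
|\mathcal O'|=N'-Z_0<N'-M\le2\delta n.
\]
Suppose that some $j$ has $\alpha_j<S_j$, $\alpha_j\le z$ and $u_j\ge\eta$. Every $k$ counted by $g_1$ has $\alpha_k\ge\alpha_j$ and $S_k-\alpha_k\le0<S_j-\alpha_j$. Lemma~\ref{lem:order}(b) gives $u_k\ge\eta\wedge B_k>\alpha_k-S_k$, so $k\in\mathcal O'$. This is again a contradiction.

In the sum $H-X=\sum_j(u_j-(\alpha_j-S_j)^+)$, only the EVs in $\mathcal O'$ and those with $\alpha_j<S_j$ contribute. Hence
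\begin{equation}\label{eq:high}
H-X\le\eta Q+\br{g_0}+\sqrt{2\delta n\br{B^2}}.
\end{equation}
At a typical time, the right-hand sides of \eqref{eq:low} and \eqref{eq:high} are at most
\[
n\Bigl(\eta(\E[D]+\delta)+\eta+\delta+\sqrt{2\delta(\E[B^2D]+\delta)}\Bigr).
\]
Choose first $\eta$, and then $\delta\le\eps/2$, so that this is at most $\eps n/2$. Since $|H-Ln|\le\delta n$, the proposition follows.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:battery}}
For a continuous function $\psi$ and $c>0$, define
\[
V_c(\psi,T)=\sup\sum_i\bigl(\psi(s_i')-\psi(s_i)-c\bigr).
\]
The supremum is over finite, possibly empty, families of nonoverlapping intervals $[s_i,s_i']\subset[0,T]$. This is the upward truncated variation of $\psi$; see \cite{LM}. It is finite by uniform continuity, and it is convex and nonincreasing in $c$. If $J$ and $J'$ are continuous, nondecreasing and zero at time $0$, then
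\begin{equation}\label{eq:perturb}
V_c(\psi+J-J',T)\le V_c(\psi,T)+J(T).
\end{equation}
The link between truncated variation and two-sided reflection is known. We need it in the following form.

\begin{lemma}\label{lem:dam}
Let $Y=\psi+I-\Lambda$, where $\psi$ is continuous, $I$ is continuous and nondecreasing, $\Lambda$ is right-continuous and nondecreasing, and all three vanish at $0$.
\begin{itemize}
\item[(a)] If $0\le Y\le c$, then $\Lambda(T)\ge V_c(\psi,T)$.
\item[(b)] Let $0\le c_1<c_2$. If $dI$ is carried by $\{Y\le c_1\}$ and $d\Lambda$ by $\{Y\ge c_2\}$, then $\Lambda(T)\le V_{c_2-c_1}(\psi,T)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $\psi(s')-\psi(s)-c\le\Lambda(s')-\Lambda(s)$ for $s<s'$.

For (b), note that $Y$ is lower semicontinuous and $Y(0)\le c_1$. Thus $\{Y>c_1\}$ is a union of disjoint open intervals $(s_i,s_i')$ with $Y(s_i)\le c_1$. These intervals carry $d\Lambda$, and $I$ is constant on each of them. If $t\in(s_i,s_i')\cap[0,T]$ and $Y(t)\ge c_2$, then
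\[
\Lambda(t)-\Lambda(s_i)\le\psi(t)-\psi(s_i)-(c_2-c_1).
\]
The supremum of the left-hand side over such $t$ is the $d\Lambda$-mass of $(s_i,s_i')\cap[0,T]$. Summing over the intervals of positive mass proves (b).
\end{proof}

By the lemma, the demand left uncovered by the battery during $[0,T]$ is exactly $V_c(\psi,T)$. If a time interval is cut in two, the value of $V_c$ on the whole interval lies between the sum of its values on the two parts and that sum plus $c$. Since $\psi$ has stationary increments, $v(c)=\lim_{T\to\infty}\E[V_c(\psi,T)]/T$ exists, and for every $T>0$,
\begin{equation}\label{eq:block}
\frac{\E[V_c(\psi,T)]}{T}\le v(c)\le\frac{\E[V_c(\psi,T)]+c}{T}.
\end{equation}
Also, $\psi(T)-c\le V_c(\psi,T)\le\int_0^T(N-M)^+ds$, which gives
\begin{equation}\label{eq:trivial}
(n\E[B]-M)^+\le v(c)\le\E[(N-M)^+].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:battery}]
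For the lower bound, take any schedule and let $c=(L+\eps)n$. The process $X$ is absolutely continuous. By \eqref{eq:balance} and the chain rule, $X\wedge c=\psi+I'-\Lambda'$, where
\[
dI'=\ind{X\le c}\,dI+M\ind{X>c}\,dt,\qquad d\Lambda'=\ind{X\le c}\,d\Lambda+N\ind{X>c}\,dt.
\]
Lemma~\ref{lem:dam}(a) and $X\le H$ give
\[
\Lambda(T)\ge V_c(\psi,T)-\int_0^TN\ind{H>c}\,dt.
\]
By Lemma~\ref{lem:snapshot}(a), $\E[N\ind{H>c}]\le Cn^{-p}$. This proves the lower bound.

For the upper bound, take $\delta$ and $\mathcal F$ from Proposition~\ref{pr:collapse}, applied with $\eps/2$. If $M>n\E[B]+\delta n$, then \eqref{eq:rates} and Lemma~\ref{lem:snapshot}(a) give $\llf\le\E[(N'-M)^+]\le Cn^{-p}$. If $M<n\E[B]-\delta n$, then $\Lambda\le\psi+I$ and \eqref{eq:rates} give
\[
\llf\le n\E[B]-M+\E[(M-N)^+]\le n\E[B]-M+Cn^{-p},
\]
and we conclude by \eqref{eq:trivial}.

In the remaining case, write $I=I_1+I_2$ and $\Lambda=\Lambda_1+\Lambda_2$. The first terms collect the increase at typical times, and the second terms the increase at other times. Then $X=(\psi+I_2-\Lambda_2)+I_1-\Lambda_1$. By Proposition~\ref{pr:collapse}, Lemma~\ref{lem:dam}(b) applies with $c_1=\eps n/2$ and $c_2=(L-\eps/2)n$. Together with \eqref{eq:perturb}, it yields
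\[
\Lambda(T)\le V_{(L-\eps)n}(\psi,T)+I_2(T)+\Lambda_2(T).
\]
Finally, $\dot I_2(t)+\dot\Lambda_2(t)\le(M+Q(t))\ind{t\text{ is not typical}}$. The expectation of this bound is at most $Cn^{-p}$ by Lemma~\ref{lem:snapshot}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
By \eqref{eq:trivial}, the values of $v$ lie in an interval of length at most $\E|N-n\E[B]|\le C\sqrt n$. Since $v$ is convex and nonincreasing on $(0,\infty)$,
\[
v((L-\eps)n)-v((L+\eps)n)\le\frac{2\eps}{L-\eps}\,C\sqrt n,
\]
with $C$ independent of $\eps$. Apply Theorem~\ref{th:battery}, let $n\to\infty$, and then let $\eps\to0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:asym}}

\subsubsection{Proof of Proposition~\ref{pr:fclt}}
For $t\le1$, Lemma~\ref{lem:snapshot}(a) gives $\|\xi(t)\|_4\le Ct\sqrt n\le C\sqrt{nt}$. Since $\xi$ has stationary increments, the moment bound for all $t\le n$ implies tightness by Kolmogorov's criterion. It thus remains to prove the bound for $1\le t\le n$, and the convergence of the finite-dimensional distributions.

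We write $\approx$ for equality up to a term whose $L^4$ norm is $O(\sqrt n)$, uniformly in $t$. Such terms affect neither claim. By Lemma~\ref{lem:snapshot}(a), $\br f_t-\br f_0\approx0$ for every test function $f$. Taking $f=(B-\alpha)^+$ and $f=D-\alpha$, we obtain
\begin{equation}\label{eq:little}
\xi(t)\approx\sum_{0<t_j\le t}B_j-n\E[B]t,\qquad \int_0^tQ(s)\,ds\approx\sum_{0<t_j\le t}D_j.
\end{equation}

\emph{Regime (U).} Here $\mathcal B(a,K)$ is exponentially small in $n$. So are $\lambda-n$ and the probability that some EV is turned away during $[0,n^2]$. By H\"older's inequality, for $t\le n^2$ the first expression in \eqref{eq:little} differs by $o(1)$ in $L^4$ from the centered compound Poisson process formed by all arriving EVs. That process has second and fourth cumulants $\lambda t\E[B^2]$ and $\lambda t\E[B^4]$. Both claims follow, with $\sigma^2=\E[B^2]$.

\emph{Regime (O).} Since $\gamma\E[Q]=n\E[B]$, \eqref{eq:little} gives
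\[
\xi(t)\approx\mathcal M(t)+\gamma\int_0^t(Q(s)-\E[Q])\,ds,\qquad \mathcal M(t)=\sum_{0<t_j\le t}(B_j-\gamma D_j).
\]
We have $\Prob(K-Q=k)\le(K/a)^k$, so $K-Q$ has bounded moments. The integral therefore has $L^4$ norm at most $Ct$, and $t\le\sqrt{nt}$ for $t\le n$.

The admission of an EV does not depend on its own pair $(B,D)$. Hence the pairs of successively admitted EVs are i.i.d., and $\mathcal M$ is a martingale. Its quadratic variation is at most the sum of $D^2$ over all arrivals, so Burkholder's inequality gives $\|\mathcal M(t)\|_4\le C\sqrt{nt}$ for $t\ge1$. By \eqref{eq:little} and the law of large numbers, the number of admissions in $(0,nt]$, divided by $n^2$, tends to $t$ in probability. Donsker's theorem with a random change of time now gives $\mathcal M(n\,\cdot)/n\Rightarrow\sigma W$, with $\sigma^2=\E[(B-\gamma D)^2]$.

It remains to show that the integral over $[0,nt]$ is $o(n)$. Fix $h>0$, consider the interval $[0,h/\lambda]$, and measure time in units of $1/\lambda$. With probability tending to one, no EV both arrives and leaves in this interval. The variable $K-Q(0)$ converges to a geometric law with ratio $1/\rho$. Given $Q(0)$, the residual parking times are i.i.d.\ with density $\Prob(D>x)/\E[D]$, so the departures converge to a Poisson process of rate $1/\rho$. The arrivals form an independent Poisson process of rate one. Thus $K-Q$ converges to a stationary $M/M/1$ queue length with load $1/\rho$. The moment bounds and the ergodic theorem for that queue give
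\[
\lim_{h\to\infty}\limsup_{n\to\infty}\ \E\Bigl|\frac\lambda h\int_0^{h/\lambda}(Q(s)-\E[Q])\,ds\Bigr|=0.
\]
Cutting $[0,nt]$ into such intervals and using stationarity, we get $\E|\int_0^{nt}(Q(s)-\E[Q])\,ds|=o(n)$.

\emph{Regime (C).} For $0\le q\le K$, put $U_q=\mathcal B(a,K)/\mathcal B(a,q)\in[0,1]$ and $\varphi(q)=\sum_{i=0}^{q-1}U_i$, and let $U_{-1}=0$. The ratios $U_q$ are the admission costs known from state-dependent routing \cite{OK}. Erlang's recursion $\mathcal B(a,q)^{-1}=1+(q/a)\mathcal B(a,q-1)^{-1}$ gives
\begin{equation}\label{eq:poisson}
\lambda(1-U_q)+\nu qU_{q-1}=n,\qquad 0\le q\le K.
\end{equation}

We use the filtration in which ages are observed, but $(B_j,D_j)$ is revealed only when $j$ leaves. Let $m(\alpha)=\E[B\mid D>\alpha]$. This function is locally absolutely continuous, and $m(\alpha)\le\alpha+1/\nu$. Define
\[
\mathcal M(t)=\sum_{j\text{ leaves in }(0,t]}B_j+\br m_t-\br m_0-\E[B]\bigl(\varphi(Q(t))-\varphi(Q(0))+nt\bigr).
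\]
Since $\varphi$ is $1$-Lipschitz, \eqref{eq:little} gives $\xi(t)\approx\mathcal M(t)$. The first two terms of $\mathcal M$ add up the conditional expectations of the requirements of the EVs seen so far. They jump by $\E[B]$ at each admission, and otherwise evolve as a martingale. By \eqref{eq:poisson} and $U_K=1$, the process $\mathcal M$ is a martingale.

When $Q=q$, an admission makes $\mathcal M$ jump by $\E[B](1-U_q)$, and the departure of $j$ makes it jump by $B_j-m(D_j)+\E[B]U_{q-1}$. These jumps are bounded by $C(1+D_j)$, and $\mathcal M$ has finite variation. Burkholder's inequality gives $\|\mathcal M(t)\|_4\le C\sqrt{nt}$ for $t\ge1$, as before. The predictable quadratic variation of $\mathcal M$ has density
\begin{equation}\label{eq:qv}
\lambda\E[B]^2(1-U_Q)^2+\nu\Bigl(\E[B]^2U_{Q-1}^2\,Q+2\E[B]U_{Q-1}\br{h_1}+\br{h_2}\Bigr),
\end{equation}
where $h_i(\alpha)=\E[(B-m(D))^i\mid D=\alpha]$. As $D$ is exponential, $\nu\bar h_i=\E[(B-m(D))^i]$. Since $\E[m(D)]=\nu\int_0^\infty\E[B\ind{D>\alpha}]\,d\alpha=\nu\E[BD]$, we get $\nu\bar h_1=\E[B]-\nu\E[BD]$. Further, $\nu\bar h_2=\operatorname{Var}(B)$. Indeed, the conditional expectation of a single requirement is a martingale of finite variation that runs from $\E[B]$ to $B$, and its only jump is $B-m(D)$.

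By the central and local limit theorems for the Poisson law, $(Q-a)/\sqrt a\Rightarrow\zeta$, and $\sqrt a\,\mathcal B(a,q)\to\phi(x)/\Phi(x)$ whenever $(q-a)/\sqrt a\to x$. Hence $\lambda/n\to1$ and $(U_Q,U_{Q-1})\Rightarrow(U,U)$. By Lemma~\ref{lem:snapshot}(a), the density \eqref{eq:qv} divided by $n$ differs by $o(1)$ in $L^1$ from $G(U_Q)$, where
\[
G(u)=\E[B]^2\bigl((1-u)^2+u^2\bigr)+2u\E[B]\bigl(\E[B]-\nu\E[BD]\bigr)+\operatorname{Var}(B)=\E[(B-\gamma uD)^2].
\]

The process $Q$ is a reversible birth--death chain, and its drift decreases by at least $\nu$ from each state to the next. By monotone coupling, its semigroup contracts Lipschitz constants by the factor $e^{-\nu t}$, so its spectral gap is at least $\nu$. The average of $G(U_Q)$ over $[0,nt]$ therefore has variance $O(1/n)$, and it converges in probability to $\E[G(U)]=\sigma^2$.

Thus the predictable quadratic variation of $\mathcal M(n\,\cdot)/n$ is continuous and tends to $\sigma^2t$ in probability. The expected largest squared jump on $[0,T]$ is $O(1/n)$, because the expected sum of the fourth powers of the jumps is $O(n^{-2})$. These are the conditions of the martingale central limit theorem \cite[Theorem~7.1.4]{EK}, which gives $\mathcal M(n\,\cdot)/n\Rightarrow\sigma W$. \qed

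\medskip
For the number of admitted customers in Markovian many-server systems, the reduction of the variance at critical load was computed in \cite{DLN}.

\subsubsection{Proofs of Theorem~\ref{th:formula} and Proposition~\ref{pr:equal}}

\begin{proof}[Proof of Theorem~\ref{th:formula}]
Fix $c>0$. For $\beta\in\mathbb R$, let $v_n(\beta)$ be the value of $v(cn)$ for $\psi(t)=\xi(t)-\beta t$, which corresponds to $M=n\E[B]+\beta$. We claim that
\begin{equation}\label{eq:uniform}
\sup_{\beta\in\mathbb R}|v_n(\beta)-\Psi_c(\beta)|\to0.
\end{equation}

First fix $\beta$ and $T$. Let $\psi_n(t)=\xi(nt)/n-\beta t$ and $\psi_\infty(t)=\sigma W(t)-\beta t$. Applying \eqref{eq:block} on $[0,nT]$ gives
\begin{equation}\label{eq:scaled}
0\le v_n(\beta)-\frac{\E[V_c(\psi_n,T)]}{T}\le\frac cT.
\end{equation}
For the Brownian motion $\psi_\infty$ reflected in $[0,c]$, the regulator at $c$ grows at the expected long-run rate $\Psi_c(\beta)$ \cite[Chapter~5]{Har}; for $\sigma=0$ this is immediate. Hence \eqref{eq:scaled} also holds with $\Psi_c(\beta)$ and $\psi_\infty$ in place of $v_n(\beta)$ and $\psi_n$.

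If two functions $\psi,\psi'$ are within uniform distance $\eta<c/2$, then $V_{c+2\eta}(\psi,T)\le V_c(\psi',T)\le V_{c-2\eta}(\psi,T)$. Since $V_c$ is continuous in $c$, it is also continuous in the path. Proposition~\ref{pr:fclt} thus gives $V_c(\psi_n,T)\Rightarrow V_c(\psi_\infty,T)$.

To pass to expectations, let $\Delta_{k,i}$ be the increment of $\psi_n$ over the $i$th of the $2^k$ dyadic intervals of $[0,T]$ of level $k\ge0$. Put $c_k=c/(4(k+1)^2)$, so that $2\sum_kc_k\le c$. By continuity, intervals with dyadic endpoints suffice in the definition of $V_c$. Each of these is a union of nonoverlapping dyadic intervals, with at most two from each level. Therefore
\[
V_c(\psi_n,T)\le\sum_{k\ge0}\Gamma_k,\qquad \Gamma_k=\sum_{i=1}^{2^k}(|\Delta_{k,i}|-c_k)^+.
\]
Proposition~\ref{pr:fclt} gives $\E[\Delta_{k,i}^4]\le C4^{-k}$, with $C$ depending on $\beta$ and $T$. So each $\Gamma_k$ is bounded in $L^4$ uniformly in $n$, and $\E[\Gamma_k]\le C2^{-k}c_k^{-3}$, which is summable. Hence the variables $V_c(\psi_n,T)$ are uniformly integrable, and their means converge. Letting $n\to\infty$ and then $T\to\infty$ in \eqref{eq:scaled}, we obtain $v_n(\beta)\to\Psi_c(\beta)$.

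By \eqref{eq:perturb}, $v_n(\beta)$ is nonincreasing in $\beta$ and $v_n(\beta)+\beta$ is nondecreasing. With \eqref{eq:trivial}, this shows that $v_n(\beta)-\beta^-$ is nonnegative, $1$-Lipschitz, nondecreasing for $\beta\le0$ and nonincreasing for $\beta\ge0$. Its pointwise limit is
\[
\Psi_c(\beta)-\beta^-=\frac{|\beta|}{e^{2c|\beta|/\sigma^2}-1},
\]
which vanishes as $|\beta|\to\infty$. The convergence is therefore uniform, which proves \eqref{eq:uniform}.

The last formula also shows that $\Psi_c-\Psi_L\to0$ uniformly as $c\to L$. Apply \eqref{eq:uniform} with $c=L\pm\eps$ in Theorem~\ref{th:battery}, and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:equal}]
A parked EV with $S_j=0$ loses energy at rate $(1-M/Z)^+\ge(1-M/N)^+$. Given $Q$, the variable $N$ is binomial with parameters $Q$ and $\gamma\in(0,1)$, and $\|Q-n\E[D]\|_2=O(\sqrt n)$. By the central limit theorem, $\Prob(N\ge M+\sqrt n)$ is bounded away from zero for large $n$. On this event, $1-M/N\ge\sqrt n/(M+\sqrt n)$. Since $\br{\ind{S=0}}/n\to\E[D\ind{S=0}]>0$ in probability, the expected loss rate is at least $c\sqrt n$ at every time.
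\end{proof}

\subsubsection{Proofs of Theorem~\ref{th:success} and Corollary~\ref{cor:shortage}}

\begin{proof}[Proof of Theorem~\ref{th:success}]
If $b_{\max}<\infty$, every schedule satisfies $\Lambda(t)\le b_{\max}F(t)+\br B_t$. Theorem~\ref{th:formula} then gives $n(1-P_s^*)\ge\Psi_L(\beta)/b_{\max}-o(1)$. For $b_{\max}=\infty$ this inequality is trivial. It remains to construct online schedules that match it.

\emph{Step 1: the schedule.} Fix $\eps\in(0,L/8)$ and $b_0\in(0,b_{\max})$. Choose $b_1<\infty$ with $\Prob(b_0<B\le b_1)>0$, and take $\delta$ and $\mathcal F$ from Proposition~\ref{pr:collapse}. Flag each EV with $b_0<B\le b_1$ independently with a fixed positive probability, and let $\chi$ be the indicator of the flag. We take this probability so small that
\[
\overline{\chi f}\le\delta/4\ \text{ for all }f\in\mathcal F,\qquad \overline{\chi(B-\alpha)^+}\le\eps/2.
\]
Put $g=\E[\chi B]>0$.

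Some flagged EVs that arrive after time $0$ are \emph{refused}: they park, but receive no power. All other EVs are \emph{served}, according to LLF. Let $X^\circ$ and $\Lambda^\circ$ be the postponed work and the lost energy of the served EVs. Let $\Sigma(t)$ be the total requirement refused during $(0,t]$, and let $R(t)$ be the sum of $(B_j-\alpha_j(t))^+$ over the parked refused EVs. Applying \eqref{eq:balance} to the served EVs gives
\[
Y:=X^\circ-R=\psi+I-\Lambda^\circ-\Sigma.
\]
A flagged EV admitted at time $t$ is refused if and only if $Y(t-)>(L-5\eps)n$. This defines an online schedule.

Call $t$ \emph{regular} if $|\br f_t-n\bar f|\le\delta'n$ for all $f\in\mathcal F\cup\chi\mathcal F\cup\{\chi(B-\alpha)^+\}$. Here the sums run over all parked EVs, and $\delta'=\min\{\delta/4,g/4,\eps/2\}$. Regularity does not depend on the schedule. Since only flagged EVs are refused, a regular time is typical for the served EVs, and $0\le R\le\br{\chi(B-\alpha)^+}\le\eps n$ at such a time. For large $n$, Proposition~\ref{pr:collapse} therefore shows that at regular times
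\begin{equation}\label{eq:regular}
Y\le(L+\eps)n,\qquad \dot I>0\ \Longrightarrow\ Y\le\eps n,\qquad \dot\Lambda^\circ>0\ \Longrightarrow\ Y\ge(L-2\eps)n.
\end{equation}

\emph{Step 2: the refused EVs.} For $n\ge b_1/\eps$, we have $Y\ge(L-6\eps)n$ just after each refusal. Lemma~\ref{lem:dam}(b), \eqref{eq:perturb} and \eqref{eq:regular} give
\[
\Sigma(T)\le V_{(L-7\eps)n}(\psi,T)+M\int_0^T\ind{t\text{ is not regular}}\,dt.
\]
Each refusal adds more than $b_0$ to $\Sigma$. By \eqref{eq:uniform} and Lemma~\ref{lem:snapshot}(a), the long-run expected rate of refusals is at most $\Psi_{L-7\eps}(\beta)/b_0+o(1)$.

\emph{Step 3: the served EVs.} Let $\tau=24\eps/g$, and suppose that all times in $[(t-\tau)^+,t]$ are regular. We show that $\dot\Lambda^\circ(t)=0$. Let $s$ be the last time in this interval at which $Y\le(L-5\eps)n$. If there is no such time, then $t>\tau$ because $Y(0)=0$, and we put $s=t-\tau$.

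During $(s,t]$, no power is wasted, by \eqref{eq:regular}, and every flagged EV that is admitted is refused. Hence
\[
\Sigma(t)-\Sigma(s)=\int_s^t\br{\chi\ind{\alpha<B}}_r\,dr+\br{\chi(B-\alpha)^+}_t-\br{\chi(B-\alpha)^+}_s\ge(g-\delta')n(t-s)-\eps n.
\]
Also, $\psi(t)-\psi(s)\le(\delta'n+|\beta|)(t-s)$. For large $n$, it follows that
\[
Y(t)\le Y(s)+\eps n-\tfrac14\,gn(t-s).
\]
Either $Y(s)\le(L-5\eps)n$, or $t-s=\tau$ and $Y(s)\le(L+\eps)n$. In both cases $Y(t)\le(L-4\eps)n$, so $\dot\Lambda^\circ(t)=0$ by \eqref{eq:regular}.

Consequently, a served EV that arrives during $[k,k+1]$ can fail only if $D_j>n$, or if $[k-\tau,k+1+n]$ contains a time that is not regular. By Lemma~\ref{lem:snapshot}(b), the second event has probability $O(n^{-p})$ for every $p$. By the Cauchy--Schwarz inequality, the expected number of such failures is $o(1)$, uniformly in $k$.

Steps 2 and 3 give $n(1-\Pon)\le\Psi_{L-7\eps}(\beta)/b_0+o(1)$. Letting $\eps\to0$ and $b_0\to b_{\max}$ completes the proof.
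\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shortage}]
For the lower bound, give no power to the EVs with $B>b$, and apply Theorem~\ref{th:success} to the pair $(B\ind{B\le b},D)$ with $\beta=0$.

For the upper bound, the indicator that $j$ leaves fully charged is at most $(1-B_j/b)^++e_j/b$, where $e_j$ is its energy at departure. The EVs that leave during $(0,t]$ have received at most $Mt+\br B_0$ in total. Summing over them, we find
\[
P_s^*\le\E[(1-B/b)^+]+\frac{M}{nb}=\Prob(B\le b).\qedhere
\]
\end{proof}

\section{Concluding remarks}

The slack of the parked EVs gives a large station a storage capacity of about $n\E[B(D-B)]$, and LLF makes use of essentially all of it. In the three regimes of Section~\ref{sec:asym}, this leads to an explicit formula for the optimal loss, and it removes the need for square-root safety capacity.

Some questions remain. Theorem~\ref{th:battery} holds for a critically loaded lot with general parking times, but we have not identified the limit in that case. The only missing step is Proposition~\ref{pr:fclt}, which concerns the Erlang loss system alone. We also give no rate of convergence in Theorem~\ref{th:formula}, and we do not claim that the order $1/n$ in Corollary~\ref{cor:shortage} is sharp.

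For applications, the main restrictions are the constant arrival rate and the exact knowledge of parking times. Daily cycles move the demand by an amount of order $n$, so the trade-offs between storage capacity and rates found in \cite{MRD} become relevant. Another natural extension concerns several stations on one distribution grid, as in \cite{AVZnet}.

\begin{thebibliography}{99}
\small

\bibitem{Atar} R.~Atar. A diffusion regime with nondegenerate slowdown. \emph{Operations Research}, 60(2):490--500, 2012.

\bibitem{AVZnet} A.~Aveklouris, M.~Vlasiou, and B.~Zwart. A stochastic resource-sharing network for electric vehicle charging. arXiv:1711.05561.

\bibitem{AVZ} A.~Aveklouris, M.~Vlasiou, and B.~Zwart. Bounds and limit theorems for a layered queueing model in electric vehicle charging. arXiv:1810.05473.

\bibitem{AVZfluid} A.~Aveklouris, M.~Vlasiou, and B.~Zwart. A fluid model of an electric vehicle charging network. arXiv:2004.05637.

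\bibitem{Chen} N.~Chen, C.~Kurniawan, Y.~Nakahira, L.~Chen, and S.~H. Low. Smoothed least-laxity-first algorithm for EV charging. arXiv:2102.08610.

\bibitem{DLN} D.~J. Daley, J.~S.~H. van Leeuwaarden, and Y.~Nazarathy. BRAVO for many-server QED systems with finite buffers. \emph{Advances in Applied Probability}, 47(1):231--250, 2015.

\bibitem{DM} M.~L. Dertouzos and A.~K. Mok. Multiprocessor on-line scheduling of hard-real-time tasks. \emph{IEEE Transactions on Software Engineering}, 15(12):1497--1506, 1989.

\bibitem{EK} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, New York, 1986.

\bibitem{GPF} D.~Goldsztajn, F.~Paganini, and A.~Ferragut. Measure-valued fluid limits for partial service queues with correlated patience and service times. arXiv:2608.23756.

\bibitem{HW} S.~Halfin and W.~Whitt. Heavy-traffic limits for queues with many exponential servers. \emph{Operations Research}, 29(3):567--588, 1981.

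\bibitem{Har} J.~M. Harrison. \emph{Brownian Motion and Stochastic Flow Systems}. Wiley, New York, 1985.

\bibitem{KLRS} {\L}.~Kruk, J.~Lehoczky, K.~Ramanan, and S.~Shreve. Heavy traffic analysis for EDF queues with reneging. \emph{Annals of Applied Probability}, 21(2):484--545, 2011.

\bibitem{LZZ} J.~Liu, H.~Zhang, and J.~Zhang. Proportional fairness at departure: asymptotically optimal electric vehicle charging. arXiv:2612.44775.

\bibitem{LM} R.~M. {\L}ochowski and P.~Mi{\l}o\'s. On truncated variation, upward truncated variation and downward truncated variation for diffusions. \emph{Stochastic Processes and their Applications}, 123(2):446--474, 2013.

\bibitem{MRD} D.~Madjidian, M.~Roozbehani, and M.~A. Dahleh. Emulating batteries with deferrable energy demand: fundamental trade-offs and scheduling policies. arXiv:1611.03765.

\bibitem{OK} T.~J. Ott and K.~R. Krishnan. Separable routing: a scheme for state-dependent routing of circuit switched telephone traffic. \emph{Annals of Operations Research}, 35:43--68, 1992.

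\bibitem{Sev} B.~A. Sevastyanov. An ergodic theorem for Markov processes and its application to telephone systems with refusals. \emph{Theory of Probability and its Applications}, 2(1):104--112, 1957.

\bibitem{Tak} L.~Tak\'acs. On Erlang's formula. \emph{Annals of Mathematical Statistics}, 40(1):71--78, 1969.

\bibitem{XPT} Y.~Xu, F.~Pan, and L.~Tong. Dynamic scheduling for charging electric vehicles: a priority rule. arXiv:1602.00372.

\bibitem{ZFP} M.~Zeballos, A.~Ferragut, and F.~Paganini. Proportional fairness for EV charging in overload. \emph{IEEE Transactions on Smart Grid}, 10(6):6792--6801, 2019.

\end{thebibliography}
\end{document}
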